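\documentclass{amsart}
\usepackage{a4wide}
\usepackage[english]{babel}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\1}{\mathbf 1}
\newcommand{\e}{\mathrm e}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\reals}{\mathbb R}
\newcommand{\KL}{\mathrm{KL}}
\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\osc}{\mathrm{osc}}

\title[On-policy KL-learning]{On-policy KL-learning: Global convergence and bounded regret in Kullback-Leibler control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We prove global convergence of an on-policy form of KL-learning, in which the learner moves according to its current estimate of the optimal dynamics and updates that estimate multiplicatively. The proof rests on an explicit stochastic Lyapunov function. For every finite irreducible Kullback-Leibler control problem, every initial condition and every constant gain below $(\sqrt 5-1)/2$, the error decays exponentially and the expected regret stays bounded for all time. With decreasing gains, the method yields almost sure convergence and nearly logarithmic regret for model-free on-policy control of any finite communicating Markov decision process with entropy-regularized average cost. No projection, forced exploration, visit counts or second time scale are used.
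\end{abstract}

\maketitle

\section{Introduction}

An agent that learns while it acts would like to use what it has learned straight away. In doing so it changes which states it visits, and hence what it learns next. We show that for Kullback-Leibler (KL) control problems with average cost, a suitable update rule turns this feedback into a source of stability.

A KL control problem \cite{todorov2007} is solved by the Perron-Frobenius eigenpair $(\lambda^*,z^*)$ of a nonnegative matrix. Bierkens and Kappen \cite{bk} introduced \emph{KL-learning}, which estimates this pair from one trajectory of the uncontrolled chain, and proved local stability in special cases. They conjectured local stability in general and asked for a Lyapunov function giving global convergence. They also proposed, as a topic for further research, to obtain a reinforcement learning algorithm by letting the learner follow its current estimate of the optimal transition probabilities. We call such a learner \emph{on-policy}.

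The conjecture is a question about D-stability \cite{br}, and it is false: the example of Antrobius and Zhang \cite[Section 4]{az}, with their parameters set to $m=33$ and $\eta=1/35$, has exactly the conjectured form. Going on-policy is not enough to repair this (Example~\ref{ex:additive}). We show that it is enough to go on-policy and also replace the additive updates by multiplicative ones. The results are as follows.
\begin{itemize}
\item[(i)] The algorithm itself, and not only its mean flow, has an explicit global Lyapunov function. It converges exponentially fast with a \emph{constant} gain that does not depend on the problem; $\gamma=\frac12$ always works. The total expected price of learning is finite (Theorem~\ref{thm:constant}).
\item[(ii)] With decreasing gains, convergence extends to problems with random costs and uncontrollable random transitions of unknown law. These include all finite communicating Markov decision processes with entropy regularization. The regret is almost surely nearly logarithmic, with a leading constant bounded by a single variance (Theorem~\ref{thm:decreasing}).
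\end{itemize}

The recursion is not new. In logarithmic coordinates it is the differential soft TD-learning of Infante, Jonsson and G\'omez \cite{ijg}. Updating the average cost by the temporal difference error, and the conservation law that results, come from \cite[Section 10.3]{sb} and \cite{wns}. The convergence analysis in \cite{ijg} is adapted from \cite{abb,wns}, where the gains decrease, are indexed by visit counts (`local clocks'), and the visit frequencies are assumed to be well behaved. Blaser, Wang and Zhang \cite{bwz} removed the local clocks for the linear problem of evaluating a fixed policy on-policy, and \cite{az} shows that off-policy they cannot be removed in general. Here we treat control, where the sampling distribution moves with the iterates and has no a priori lower bound.

Sampling from the current estimate of the optimal dynamics also appears in greedy Z-learning \cite{todorov2009} and in adaptive simulation of rare events \cite{bjk,ct}. The idea that vanishing variance can give exponential convergence goes back to adaptive importance sampling in batches \cite{kbcp,dg}. To our knowledge, global convergence along a single trajectory with a problem-independent constant gain has not been proved for any of these schemes.

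Section~\ref{sec:klcontrol} recalls the control problem, and Section~\ref{sec:algorithm} presents and motivates the algorithm. Sections~\ref{sec:constant} and~\ref{sec:decreasing} contain the proofs of (i) and (ii). Limitations are discussed in Section~\ref{sec:discussion}.

\section{Kullback-Leibler control problems}
\label{sec:klcontrol}

Let $q(j|i)$ be irreducible transition probabilities on $S=\{1,\dots,n\}$, $n\ge2$, let $c(j|i)$ be real transition costs, and let $\beta>0$. In state $x_k$ the controller picks a distribution $p_k\ll q(\cdot|x_k)$, draws $x_{k+1}$ from it, and pays
\[ C_k=c(x_{k+1}|x_k)+\frac1\beta\ln\frac{p_k(x_{k+1})}{q(x_{k+1}|x_k)}. \]
The conditional mean of the last term is the usual control cost $\beta^{-1}\KL(p_k\|q(\cdot|x_k))$.

Let $H$ have entries $h_{ij}=\exp(-\beta c(j|i))q(j|i)$, and let $Hz^*=\lambda^*z^*$ with $z^*>0$. Every positive vector $z$ defines transition probabilities
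\[ p_z(j|i)=\frac{h_{ij}z(j)}{(Hz)(i)}. \]
We write $P$ for the matrix of $p_{z^*}$ and $\pi$ for its invariant distribution. Let $\tau_{ij}$ be the mean hitting time of $j$ from $i$ under $P$, with $\tau_{jj}=0$, and let $\tau=\max_{i,j}\tau_{ij}$. Put $\rho^*=-\beta^{-1}\ln\lambda^*$ and $\Phi=-\beta^{-1}\ln z^*$. Substituting the definition of $P$ gives, for any controller,
\begin{equation}\label{eq:regret}
R_M:=\sum_{k<M}(C_k-\rho^*)=\frac1\beta\sum_{k<M}\ell_k+\Phi(x_0)-\Phi(x_M),
\qquad \ell_k:=\ln\frac{p_k(x_{k+1})}{P_{x_kx_{k+1}}}.
\end{equation}
The conditional mean of $\ell_k$ is a KL divergence. Hence $P$ is optimal and $\rho^*$ is the optimal average cost. We call $R_M$ the \emph{regret}.

Throughout, $\|\cdot\|$ is the maximum norm, $\osc(v)=\max_iv(i)-\min_iv(i)$, and $\1$ is the vector of ones. For $v\in\reals^n$ define
\[ Tv(i)=\ln\sum_jP_{ij}\e^{v(j)}. \]

\subsection{Observation}
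\label{obs:basic}
Let $z>0$, $v=\ln(z/z^*)$ and $w=z^*/z$, componentwise.
\begin{itemize}
\item[(a)] We have $p_z(j|i)=P_{ij}\e^{v(j)-Tv(i)}$. Equivalently,
\begin{equation}\label{eq:tilt}
p_z(j|i)\,w(j)=\e^{v(i)-Tv(i)}\,w(i)\,P_{ij}.
\end{equation}
\item[(b)] The map $T$ is nonexpansive, and $\min v\le Pv\le Tv\le\max v$.
\item[(c)] We have $\osc(v)\le\tau\max_i(Pv-v)(i)$ and $\|v\|\le\osc(v)+|\1^Tv|$.
\end{itemize}

\emph{Proof.} Part (a) follows from $h_{ij}=\lambda^*z^*(i)P_{ij}/z^*(j)$. For (b), use Jensen's inequality and the fact that $T$ is monotone and commutes with adding constants. For (c), run a $P$-chain $(X_t)$ from $i$ until it hits $j$, at time $\varsigma$ say. Then $v(j)-v(i)=\E\sum_{t<\varsigma}(Pv-v)(X_t)$. The last inequality follows by comparing $v(i)$ with the mean of $v$.\qed

Identity~\eqref{eq:tilt} drives the whole analysis. Weighted by $w$, the learner's transitions are proportional to the optimal ones, however poor the estimate $z$ is.

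\section{On-policy KL-learning}
\label{sec:algorithm}

KL-learning \cite{bk} draws $y$ from $q(\cdot|x)$ and adds $\gamma\left(\e^{-\beta c(y|x)}z(y)/\lambda-z(x)\right)$ to both $z(x)$ and $\lambda$, so that $\lambda=\sum_iz(i)$ throughout. If $y$ is drawn from $p_z(\cdot|x)$, the first term in the bracket must be given the importance weight $q(y|x)/p_z(y|x)$. It then equals $(Hz)(x)/\lambda$ for every $y$. This direct on-policy version can be unstable.

\subsection{Example: instability of the additive rule}
\label{ex:additive}
The mean flow is $\dot z=D(z)(H/\1^Tz-I)z$, where the diagonal matrix $D(z)$ carries the invariant distribution of $p_z$. In the coordinates $z/z^*$, its linearization at the equilibrium is $-\diag(\pi)(I-P+\1\nu^T)$, with the probability vector $\nu=z^*/\lambda^*$. Any irreducible $P$ and positive $\nu$ can occur: take $q=P$ and $\beta c(j|i)=\ln(\nu_j/\nu_i)$.

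Let $P_{12}=P_{23}=1$, $P_{31}=1/30$ and $P_{33}=29/30$, so that $\pi=(1,1,30)/32$. For $\nu=(1,0,0)$, the linearization multiplied by $32$ has characteristic polynomial $s^3+4s^2+6s+32$. Since $4\cdot6<32$, two roots have positive real part. The same holds for all nearby positive $\nu$.\hfill$\diamond$

\medskip
Algorithm~\ref{alg:main} multiplies $z(x)$ and $\lambda$ by a common factor instead. The estimate $\lambda$ is then proportional to the \emph{product} of the components of $z$. A step uses only the row of $H$ at the current state, which is needed anyway to draw from $p_z$.

\begin{algorithm}[ht]
\caption{On-policy KL-learning}
\label{alg:main}
\begin{algorithmic}
\STATE choose any $z_0>0$, $\lambda_0>0$ and $x_0\in S$
\FOR{$k=0,1,2,\dots$}
\STATE $x_{k+1}\gets$ draw from $p_k:=p_{z_k}(\cdot|x_k)$
\STATE $\Delta_k\gets\ln\big[(Hz_k)(x_k)/(\lambda_kz_k(x_k))\big]$
\STATE $z_{k+1}\gets z_k$
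\STATE $z_{k+1}(x_k)\gets z_k(x_k)\exp(\gamma\Delta_k)$
\STATE $\lambda_{k+1}\gets\lambda_k\exp(\gamma\Delta_k)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

We scale $z^*$ so that $\lambda^*/\prod_iz^*(i)=\lambda_0/\prod_iz_0(i)$, and use the notation
\[ v_k=\ln\frac{z_k}{z^*},\quad w_k=\frac{z^*}{z_k},\quad g_k=\ln\frac{\lambda_k}{\lambda^*},\quad u_k=v_k(x_k)-Tv_k(x_k),\quad a_k=\e^{u_k}. \]
Then
\begin{equation}\label{eq:coordinates}
g_k=\1^Tv_k,\qquad \Delta_k=-u_k-g_k,\qquad \ell_k=v_k(x_{k+1})-Tv_k(x_k).
\end{equation}
We write $\E_k$ for expectation given the history up to the arrival in $x_k$.

\subsection{Heuristic motivation}
The mean flow is $\dot v(i)=\pi^z_i\,(Tv(i)-v(i)-g)$, where $\pi^z$ is invariant for $p_z$. Summing over $i$ and using invariance gives
\[ \dot g=-g-\sum_i\pi^z_i\,\KL(p_z(\cdot|i)\|P_{i\cdot})\le-g. \]
The learner cannot outperform the optimal policy, so any overestimate of $\lambda^*$ dies out. Next, \eqref{eq:tilt} and $u\le\e^u-1$ give $w(i)(v(i)-Tv(i))\le(p_zw)(i)-w(i)$. By invariance again,
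\[ \frac d{dt}\sum_iw(i)\le g\sum_i\pi^z_iw(i). \]
So $\ln\sum_iw(i)+\max(g,0)$ does not increase. Both steps use that the states are sampled from the learner's own policy. We now look for a counterpart of this function that needs no averaging.

\section{Theoretical analysis for a constant gain}
\label{sec:constant}

\subsection{Hypothesis}
\label{hyp:constant}
\begin{itemize}
\item[(i)] The chain $q$ is irreducible. The costs, $\beta>0$ and the initial values are arbitrary.
\item[(ii)] The gain satisfies $\gamma>0$ and $\gamma+\gamma^2<1$, that is, $0<\gamma<(\sqrt5-1)/2$.
\end{itemize}

\subsection{Theorem (Global convergence and bounded regret)}
\label{thm:constant}
Under Hypothesis~\ref{hyp:constant}, Algorithm~\ref{alg:main} has the following properties.
\begin{itemize}
\item[(a)] The process
\[ V_k=\sum_{i=1}^n\frac{z^*(i)}{z_k(i)}+\gamma\,\frac{z^*(x_k)}{z_k(x_k)}\left[\left(\frac{\lambda_k}{\lambda^*}\right)^{1/\gamma}-1\right]-n \]
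is a nonnegative supermartingale, and $V_k=0$ if and only if $(z_k,\lambda_k)=(z^*,\lambda^*)$.
\item[(b)] There is a deterministic $K$ such that $\|v_k\|\le K$ for all $k$.
\item[(c)] There are $C<\infty$ and $\theta<1$ such that $\E\|v_k\|^2\le C\theta^k$. Almost surely $(z_k,\lambda_k)\to(z^*,\lambda^*)$, and
\begin{equation}\label{eq:rate}
\limsup_{k\to\infty}\frac1k\ln\|v_k\|\le-\frac{c_\gamma}{n\tau^2},
\end{equation}
where $c_\gamma>0$ depends only on $\gamma$.
\item[(d)] The regret satisfies $\E\sup_M|R_M|<\infty$.
\item[(e)] Let $\P$ be the law of the infinite trajectory $(x_k)$, and $\P^*$ that of the optimal chain started in $x_0$. Then $\KL(\P\|\P^*)<\infty$, and $\P$ and $\P^*$ have the same null sets.
\end{itemize}

\emph{Proof.} Part (a) is Lemma~\ref{lem:lyapunov} and part (b) is Lemma~\ref{lem:bounded}. Part (c) follows from Propositions~\ref{prop:geometric} and~\ref{prop:rate}. Since $|\ell_k|\le2\|v_k\|$, Proposition~\ref{prop:geometric} gives a constant $C'$ with
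\[ \E_k\sum_{j\ge k}|\ell_j|\le C'\quad\mbox{for all }k. \]
Together with~\eqref{eq:regret} this proves (d). The relative entropy of the path laws is the limit of that of their finite marginals, so $\KL(\P\|\P^*)=\sum_k\E\ell_k\le C'$, and $\P\ll\P^*$.

For the converse, note that the two laws charge the same finite paths. Conditionally on any such path their relative entropy is again at most $C'$. If $\P(A)=1$, the data processing inequality therefore gives $\P^*(A\,|\,x_0,\dots,x_k)\ge\e^{-C'}$ for all $k$. By L\'evy's zero-one law, $\P^*(A)=1$.\qed

\medskip
The proofs become transparent if the learner is thought of as carrying one extra coordinate,
\[ b_k=v_k(x_k)-g_k/\gamma. \]
The relation $g_k=\1^Tv_k$ then reads
\begin{equation}\label{eq:conservation}
\sum_{i\ne x_k}v_k(i)+(1-\gamma)v_k(x_k)+\gamma b_k=0.
\end{equation}

\subsection{Lemma (Lyapunov function)}
\label{lem:lyapunov}
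With $\psi(s)=\e^{-s}-1+s$,
\begin{equation}\label{eq:Vpsi}
V_k=\sum_{i\ne x_k}\psi(v_k(i))+(1-\gamma)\psi(v_k(x_k))+\gamma\psi(b_k),
\end{equation}
and $\E_kV_{k+1}\le V_k$. Moreover, for every $B$ there is $c(B,\gamma)>0$ such that
\begin{equation}\label{eq:dissipation}
\E_kV_{k+1}\le V_k-c(B,\gamma)\,w_k(x_k)\,(u_k^2+g_k^2)\quad\mbox{whenever }|u_k|,|g_k|\le B.
\end{equation}

\emph{Proof.} The linear terms on the right of~\eqref{eq:Vpsi} cancel by~\eqref{eq:conservation}, and what remains is the definition of $V_k$. In particular $V_k\ge0$, with equality exactly when $v_k=0$.

Write $x=x_k$, $a=a_k$, $\mu=\e^{g_k/\gamma}$, $t=\e^{-\Delta_k}=a\mu^\gamma$ and $s=P_{xx}$. One step multiplies $w_k(x)$ by $t^\gamma$ and replaces $\mu$ by $\mu'=\mu/t$. Neither change depends on $x_{k+1}$. By~\eqref{eq:tilt},
\[ \E_k\,w_{k+1}(x_{k+1})=a\,w_k(x)\,(1-s+st^\gamma). \]
Therefore
\begin{align*}
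\E_kV_{k+1}-V_k&=w_k(x)\left[t^\gamma-1-\gamma(\mu-1)+\gamma a(1-s+st^\gamma)(\mu'-1)\right]\\
&=-w_k(x)\left[(1-s)D_0+sD_1\right],
\end{align*}
where $-D_0$ and $-D_1$ are the values of the first bracket at $s=0$ and $s=1$. Using $a\mu'=\mu^{1-\gamma}$ for $D_0$, and $at^\gamma=t(\mu')^{-\gamma}$ for $D_1$, we find
\begin{align*}
D_0&=\left[\gamma a+\gamma^2\mu+(1-\gamma-\gamma^2)-a^\gamma\mu^{\gamma^2}\right]+\gamma\left[(1-\gamma)\mu+\gamma-\mu^{1-\gamma}\right],\\
D_1&=\left[\gamma t+1-\gamma-t^\gamma\right]+\gamma t\,(\mu'-1)\left(1-(\mu')^{-\gamma}\right).
\end{align*}
The three square brackets are nonnegative by the weighted inequality of arithmetic and geometric means. The last two factors in $D_1$ have the same sign. Hence $D_0,D_1\ge0$.

Both $(\ln a,\ln\mu)$ and $(\ln t,\ln\mu')$ are invertible linear functions of $(u_k,g_k)$. The first bracket of $D_0$ vanishes only at the origin. Its second order part is half the variance of a variable that takes the values $\ln a$, $\ln\mu$, $0$ with the positive probabilities $\gamma$, $\gamma^2$, $1-\gamma-\gamma^2$, so it is positive definite. Likewise $D_1$ vanishes only at the origin, with second order part $\frac12\gamma(1-\gamma)(\ln t)^2+\gamma^2(\ln\mu')^2$. Compactness now gives~\eqref{eq:dissipation}.\qed

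\medskip
A supermartingale bound still allows rare excursions to regions where the learner mixes very slowly, and these could make the expected regret infinite. The next lemma excludes them. It involves no probability.

\subsection{Lemma (boundedness along every path)}
\label{lem:bounded}
Let $L=\max\{-\ln P_{ij}:P_{ij}>0\}$ and $\kappa=\gamma(1-\gamma)$. Along any path of allowed transitions, all the numbers $v_k(i)$ and $b_k$ are at most
\[ \max\{\max_iv_0(i),\,b_0\}+(2/\kappa^2)^nL. \]
By~\eqref{eq:conservation} they are therefore also bounded from below, uniformly in $k$ and in the path.

\emph{Proof.} We have $g_k=\gamma(v_k(x_k)-b_k)$ and $\ell_k\le L$. By~\eqref{eq:coordinates},
\begin{align}
v_{k+1}(x_k)&=(1-\gamma-\gamma^2)v_k(x_k)+\gamma Tv_k(x_k)+\gamma^2b_k,\label{eq:vstep}\\
b_{k+1}&=\begin{cases}(1-\gamma)b_k+\gamma v_k(x_k)+\ell_k&\mbox{if }x_{k+1}\ne x_k,\\
(1-\kappa)b_k+\kappa v_k(x_k)+(1-\gamma)\ell_k&\mbox{if }x_{k+1}=x_k.\end{cases}\label{eq:bstep}
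\end{align}
Let $m$ be the largest of the numbers $v_k(i)$, $b_k$ up to some finite time. We may assume that it is first attained at a time $l+1\ge1$. Since~\eqref{eq:vstep} is a convex combination of numbers less than $m$ when $k=l$, we must have $m=b_{l+1}$. We follow the path backwards from this record.

For $k\le l+1$ put $d_k(i)=m-v_k(i)\ge0$ and $s_k=d_k(x_k)+(m-b_k)$. All weights of $b_k$ and $v_k(x_k)$ in~\eqref{eq:bstep} are at least $\kappa$, so
\begin{equation}\label{eq:back}
\kappa s_k\le m-b_{k+1}+L\le s_{k+1}+L\quad(k\le l),\qquad\mbox{and}\qquad\kappa s_l\le L.
\end{equation}
For $k\le l$ let $A_k=\{x_k,\dots,x_l\}$ and $F_k=\sum_{i\in A_k}d_l(i)+g_l$. Between times $k$ and $l$ only components in $A_k$ change, and $g$ changes by their total increment. Hence
\begin{equation}\label{eq:F}
F_k=\sum_{i\in A_k}d_k(i)+g_k\ge d_k(x_k)+g_k=(1-\gamma)d_k(x_k)+\gamma(m-b_k)\ge\kappa s_k.
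\end{equation}
For $k=l$ the first inequality is an equality, so $F_l\le s_l\le L/\kappa$.

Let $k<l$. If $x_k\in A_{k+1}$, then $F_k=F_{k+1}$. Otherwise $F_k=F_{k+1}+d_{k+1}(x_k)$. In that case $x_{k+1}\ne x_k$, so $Tv_k(x_k)\ge v_{k+1}(x_{k+1})-L$, and~\eqref{eq:vstep} gives $d_{k+1}(x_k)\le s_k+s_{k+1}+L$. By~\eqref{eq:back}, \eqref{eq:F} and $\kappa\le\frac14$,
\[ F_k+L\le(1+\kappa^{-1}+\kappa^{-2})F_{k+1}+(2+\kappa^{-1})L\le2\kappa^{-2}(F_{k+1}+L). \]
This case occurs at most $n-1$ times, because it adds a state to $A_k$. We conclude that $m-b_0\le s_0\le F_0/\kappa\le(2/\kappa^2)^nL$.\qed

\medskip
In the next two proofs we write, for a fixed block length $N$,
\[ \Sigma_k=\sum_{j=k}^{k+N-1}(|u_j|+|g_j|). \]
Note that $\|v_j-v_k\|\le\Sigma_k$ for $k\le j\le k+N$, and that $\Sigma_k^2\le2N\sum_{j=k}^{k+N-1}(u_j^2+g_j^2)$.

\subsection{Proposition}
\label{prop:geometric}
There are deterministic $C<\infty$ and $\theta<1$ such that $\E_k\|v_{k+j}\|^2\le C\theta^j$ for all $k,j\ge0$. In particular $v_k\to0$ almost surely.

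\emph{Proof.} By Lemma~\ref{lem:bounded}, $u_k$ and $g_k$ are uniformly bounded, while $w_k$ and the probabilities of allowed transitions are uniformly bounded away from zero. By~\eqref{eq:Vpsi}, $V_k$ lies between two positive multiples of $\|v_k\|^2$.

Choose $N$ such that from each state some allowed path of $N$ states visits all of $S$. Given the history up to time $k$, the learner follows such a path with probability bounded away from zero. On that event each state $i$ equals $x_j$ for some $j$ in the block, and nonexpansiveness gives
\[ |Tv_k(i)-v_k(i)|\le|u_j|+2\|v_j-v_k\|\le3\Sigma_k. \]
By Observation~\ref{obs:basic}, $\|v_k\|\le(3\tau+1)\Sigma_k$ on the same event. Summing~\eqref{eq:dissipation} over the block now gives $\E_kV_{k+N}\le(1-c)V_k$ for a constant $c>0$. Iterate, and use the supermartingale property for intermediate times.\qed

\subsection{Proposition}
\label{prop:rate}
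The bound~\eqref{eq:rate} holds almost surely.

\emph{Proof.} Take $N=\lceil4\tau\rceil$ and condition on a history for which $\varepsilon=\|v_k\|$ is small. The constants in $O(\cdot)$ may depend on the problem. Since $|\Delta_j|\le(n+2)\|v_j\|$, we have $\|v_j\|=O(\varepsilon)$ throughout the block. So the law of the next $N$ steps is within $O(\varepsilon)$ of that of the optimal chain, and $\E_j\ell_j=O(\varepsilon^2)$.

Let $\zeta=\max_i|v_k(i)-v_k(x_k)|$ be attained at $i_0$. Let $\varsigma$ be the first time $j\ge k$ with $x_j=i_0$, or $k+N$ if that is earlier. By Markov's inequality, $i_0$ is reached with probability at least $\frac34-O(\varepsilon)$, and then $v_\varsigma(x_\varsigma)=v_k(i_0)$. In any case $|v_\varsigma(x_\varsigma)-v_k(x_k)|\le\zeta+\Sigma_k$. Hence
\[ |\E_kv_\varsigma(x_\varsigma)-v_k(x_k)|\ge\zeta/2-\E_k\Sigma_k-O(\varepsilon^2). \]
On the other hand,
\[ v_{j+1}(x_{j+1})-v_j(x_j)=\ell_j-u_j+\gamma\Delta_j\,1_{\{x_{j+1}=x_j\}}, \]
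so by optional stopping the left side is at most $2\E_k\Sigma_k+O(\varepsilon^2)$. Thus $\varepsilon\le2\zeta+|g_k|\le13\,\E_k\Sigma_k+O(\varepsilon^2)$.

Consequently there is $\varepsilon_0>0$ such that $\varepsilon\le\varepsilon_0$ implies the following: $\varepsilon\le14\,\E_k\Sigma_k$; throughout the block $|u_j|,|g_j|\le1$ and $w_j\ge\frac12$; and, by~\eqref{eq:Vpsi}, $V_k\le(n+2)\varepsilon^2+2g_k^2/\gamma$. With~\eqref{eq:dissipation} we obtain
\[ V_k\le C_\gamma\,nN\sum_{j=k}^{k+N-1}\E_k(u_j^2+g_j^2)\le C'_\gamma\,nN\,(V_k-\E_kV_{k+N}), \]
with constants $C_\gamma,C'_\gamma\ge1$ that depend only on $\gamma$.

Put $\theta_j=1-1/(C'_\gamma nN)$ if $\|v_{jN}\|\le\varepsilon_0$, and $\theta_j=1$ otherwise. Then $V_{jN}/\prod_{i<j}\theta_i$ is a nonnegative supermartingale, so it is almost surely bounded. By Proposition~\ref{prop:geometric}, only finitely many $\theta_j$ equal $1$. Since $\|v\|$ grows by at most a constant factor within a block and $N\le5\tau$, the claim follows.\qed

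\subsection{Example: sharpness}
\label{ex:sharp}
Let $q$ be the deterministic cycle of length $n$, with zero costs. The numbers $y_k=v_{k+1}(x_k)$ satisfy
\[ y_k=(1-\gamma)y_{k-n}+\gamma y_{k+1-n}-\gamma(y_{k-1}+\dots+y_{k-n}), \]
and the initial values, which are the components of $v_0$, can be chosen freely. The characteristic roots are the solutions $\zeta\ne1$ of $(\zeta^n-1)(\zeta-1+\gamma)=\gamma(\zeta-1)^2$.

For $n=3$ the characteristic polynomial is $\zeta^3+\gamma\zeta^2+2\gamma-1$, which has a root $\zeta\le-1$ when $\gamma\ge\frac23$. So the bound $0.618\ldots$ on the gain cannot be raised beyond $\frac23$.

For fixed $\gamma$ and large $n$, substitute $\zeta=\exp((2\pi\mathrm i+s)/n)$ with $|s|\le1$. The equation becomes $\e^s-1=O(n^{-2})$, which by Rouch\'e's theorem has a solution $s=O(n^{-2})$. The corresponding root has $\ln|\zeta|=O(n^{-3})$. As $\tau=n-1$, the order of~\eqref{eq:rate} is attained.\hfill$\diamond$

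\subsection{Example: maximal entropy}
Let $q$ be the simple random walk on a strongly connected directed graph, and let $\beta c(j|i)$ be minus the logarithm of the out-degree of $i$. Then $H$ is the adjacency matrix and $P$ is the maximal entropy random walk \cite{burda}. By Theorem~\ref{thm:constant}~(d), the entropy of the learner's first $M$ steps stays within a constant of the logarithm of the number of all $M$-step paths from $x_0$. The learner achieves this by inspecting only the neighbours of its current position.\hfill$\diamond$

\section{Theoretical analysis for Markov decision processes}
\label{sec:decreasing}

We now add randomness that the controller can neither influence nor foresee. On arrival in state $i$, an outcome $\omega$ is drawn from a finite set according to an unknown law $r(\omega|i)$. The outcome reveals uncontrolled probabilities $q^\omega(\cdot|i)$ and costs $c^\omega(\cdot|i)$, and the controller then acts as before. Define $H^\omega$ accordingly, and assume that the averaged chain $\sum_\omega r(\omega|i)q^\omega(j|i)$ is irreducible. The Bellman equation is now nonlinear:
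\begin{equation}\label{eq:bellman}
\ln\lambda^*+\ln z^*(i)=\sum_\omega r(\omega|i)\ln(H^\omega z^*)(i).
\end{equation}
It has a positive solution by the theorem of Gaubert and Gunawardena \cite{gg}. That theorem states that a monotone map $F:\reals^n\to\reals^n$ which commutes with adding constants has an additive eigenvector, provided the graph with an edge $i\to j$ whenever $F_i(te_j)\to\infty$ as $t\to\infty$ is strongly connected. Here $e_j$ is the $j$-th unit vector.

Define
\[ P^\omega_{ij}=\frac{h^\omega_{ij}z^*(j)}{(H^\omega z^*)(i)},\qquad P_{ij}=\sum_\omega r(\omega|i)P^\omega_{ij},\qquad\xi(i,\omega)=\ln\frac{(H^\omega z^*)(i)}{\lambda^*z^*(i)}. \]
The symbols $\pi$, $\tau_{ij}$ and $\tau$ refer to this $P$, and $T^\omega$ is defined from $P^\omega$. Let $\omega_k$ be the outcome at time $k$. By~\eqref{eq:bellman}, $\xi_k=\xi(x_k,\omega_k)$ is a bounded martingale difference. Identity~\eqref{eq:regret} holds with $\ell_k-\xi_k$ in place of $\ell_k$, where $\ell_k$ is now taken relative to $P^{\omega_k}$. So the policy $(P^\omega)$ is optimal, and up to a martingale and a bounded term the regret equals
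\[ \overline R_M=\frac1\beta\sum_{k<M}\KL\big(p_k\,\|\,P^{\omega_k}_{x_k\cdot}\big). \]
We put $\sigma^2=\sum_{i,\omega}\pi_i\,r(\omega|i)\,\xi(i,\omega)^2$.

The learner runs Algorithm~\ref{alg:main} with $H^{\omega_k}$ in place of $H$, with gain $\gamma_k$ for $z$ and gain $\eta\gamma_k$ for $\lambda$. We scale $z^*$ so that $\lambda^*/\prod_iz^*(i)^\eta=\lambda_0/\prod_iz_0(i)^\eta$. With $u_k=v_k(x_k)-T^{\omega_k}v_k(x_k)$ and $a_k=\e^{u_k}$,
\begin{equation}\label{eq:coordinates2}
g_k=\eta\,\1^Tv_k,\qquad\Delta_k=\xi_k-u_k-g_k,\qquad p_k(j)w_k(j)=a_kw_k(x_k)P^{\omega_k}_{x_kj}.
\end{equation}
The expectation $\E_k$ is taken before $\omega_k$ is drawn.

\subsection{Example: model-free control}
Consider a finite communicating Markov decision process with action set $\mathcal A$. Let $S$ be the set of state-action pairs $(s,a)$. Let $\omega$ consist of the observed cost $c$ and the next state $s'$, and let $q^\omega$ be uniform on the pairs $(s',a')$. In terms of $Q=-\beta^{-1}\ln z$ and $\rho=-\beta^{-1}\ln\lambda$, the learner picks $a'$ with probability proportional to $\e^{-\beta Q(s',a')}$ and updates
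\[ Q(s,a)\gets Q(s,a)+\gamma_k\delta,\qquad\rho\gets\rho+\eta\gamma_k\delta, \]
where
\[ \delta=c-\rho-\frac1\beta\ln\Big(\frac1{|\mathcal A|}\sum_{a'}\e^{-\beta Q(s',a')}\Big)-Q(s,a). \]
No transition probabilities of the process are used. The mean control cost lies between $0$ and $\beta^{-1}\ln|\mathcal A|$, so the optimal regularized policy is within $\beta^{-1}\ln|\mathcal A|$ of optimal for the unregularized average cost.\hfill$\diamond$

\subsection{Hypothesis}
\label{hyp:decreasing}
\begin{itemize}
\item[(i)] The averaged chain is irreducible. The initial values and $\eta>0$ are arbitrary.
\item[(ii)] The gains are deterministic, positive and nonincreasing, with $\sum_k\gamma_k=\infty$ and $\sum_k\gamma_k^2<\infty$. We write $t_M=\sum_{k<M}\gamma_k$.
\end{itemize}

\subsection{Theorem (Convergence of model-free on-policy control)}
\label{thm:decreasing}
Under Hypothesis~\ref{hyp:decreasing} the following hold almost surely.
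\begin{itemize}
\item[(a)] $(z_k,\lambda_k)\to(z^*,\lambda^*)$, and the average cost paid by the learner tends to $\rho^*$.
\item[(b)] If moreover $1/\gamma_{k+1}-1/\gamma_k\to0$, then $\limsup_M\overline R_M/t_M\le\sigma^2/\beta$.
\end{itemize}
For instance, $\gamma_k=\ln(k+3)/(k+3)$ gives $\overline R_M\le(\sigma^2/(2\beta)+o(1))\ln^2M$ on every problem.

\emph{Proof.} Since the initial values are arbitrary, we may start the analysis at a later time. We thus assume $\gamma_k\le\frac12$ and $\eta\gamma_k\le1$ from here on.

We use the notation of Lemma~\ref{lem:drift}. Fix $\delta>0$. There is $c>0$ such that, for all large $j$, the bracket in~\eqref{eq:drift} is at most $-c$ whenever $\|v_j\|>\delta$. Indeed, otherwise Lemma~\ref{lem:pessimism} would force $g_j\to0$ and $\overline d(v_j)\to0$ along a subsequence with $\|v_j\|>\delta$. This contradicts Observation~\ref{obs:basic}~(c), because $Pv(i)\le\sum_\omega r(\omega|i)T^\omega v(i)$.

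Take $k_0$ large. Given $l>k_0$, let $k$ be the last time in $[k_0,l]$ with $\|v_k\|\le\delta$, or $k=k_0$ if there is none. The bracket is bounded above, so~\eqref{eq:drift} gives
\begin{equation}\label{eq:excursion}
\ln U_l\le\ln U_k+\varepsilon_k+C\gamma_k.
\end{equation}
Hence $U_l$ is bounded, and so $v_l$ is bounded below. It is bounded above too, since $\1^Tv_l=g_l/\eta$ is. Therefore $U_j$ and $\vartheta_j$ are bounded away from zero. Now $\|v_k\|\le\delta$ infinitely often, for otherwise~\eqref{eq:drift} would give $\ln U_l\to-\infty$. By~\eqref{eq:excursion}, $\limsup U_l\le n\e^\delta$. Letting $\delta\downarrow0$, we obtain
\[ \limsup_l\sum_i\psi(v_l(i))=\limsup_l\,(U_l-n+g_l/\eta)\le0. \]
So $v_l\to0$. Then also $\ell_k\to0$, and the strong law for $(\xi_k)$ gives $R_M/M\to0$. Part (b) is Proposition~\ref{prop:regret}.\qed

\subsection{Lemma (overestimates of $\lambda^*$ die out)}
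\label{lem:pessimism}
Almost surely, $\limsup_kg_k\le0$ and $\gamma_k\Delta_k\to0$.

\emph{Proof.} In this proof $C$ denotes an almost surely finite quantity that does not depend on $k$. Put $\alpha_k=\eta\gamma_k$, $y_k=v_k(x_k)$, $N_k=1+\max_{j\le k}\|v_j\|$ and $\epsilon_k=\gamma_k^2+\gamma_k-\gamma_{k+1}$. Then $\sum_k\epsilon_k<\infty$ and $|\Delta_k|\le CN_k$. Since $-u_k=v_k(x_{k+1})-y_k-\ell_k$, the sequence $\tilde g_k=g_k-\alpha_ky_k$ satisfies
\[ \tilde g_{k+1}=(1-\alpha_k)\tilde g_k+\alpha_k(\xi_k-\ell_k)+\varrho_k, \]
where
\[ \varrho_k=(\alpha_k-\alpha_{k+1})y_{k+1}-\alpha_k^2y_k-\alpha_k\gamma_k\Delta_k1_{\{x_{k+1}=x_k\}},\qquad|\varrho_k|\le C\epsilon_kN_k. \]
As $\ell_k$ is a log-likelihood ratio, $\E_k\e^{-\ell_k}=1$, and so $\E_k\e^{-\ell_k/2}\le1$. Hence
\[ \xi_k-\ell_k\le\xi_k+2\big(\e^{-\ell_k/2}-\E_k\e^{-\ell_k/2}\big)=:\zeta_k. \]
The $\zeta_k$ are martingale differences with bounded conditional variance, whatever the size of $v_k$. So $\sum_k\alpha_k\zeta_k$ converges, and the solution of $G_{k+1}=(1-\alpha_k)G_k+\alpha_k\zeta_k$, $G_0=\tilde g_0$, tends to zero. Let $B_{k+1}=(1-\alpha_k)B_k+|\varrho_k|$, $B_0=0$. Then
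\begin{equation}\label{eq:gbound}
g_k\le G_k+B_k+\alpha_kN_k,\qquad B_k+\sum_{j<k}\alpha_jB_j=\sum_{j<k}|\varrho_j|.
\end{equation}

We next bound the growth of $N_k$. Write $s^+=\max(s,0)$. Since $T^\omega v\ge\min v$, we have $\min v_{k+1}\ge\min v_k-\gamma_k(C+g_k^+)$. With~\eqref{eq:gbound} this gives
\[ -\min v_k\le C(1+t_k)+C\sum_{j<k}\epsilon_jN_j. \]
Also $\max v_k\le g_k/\eta-(n-1)\min v_k$. Use~\eqref{eq:gbound} once more, and absorb the term $\gamma_kN_k\le N_k/2$. We get $N_k\le C(1+t_k)+C\sum_{j<k}\epsilon_jN_j$, and Gronwall's inequality yields $N_k\le C(1+t_k)$.

Monotonicity of the gains gives $\gamma_kt_k\le\gamma_kt_J+\sum_{j\ge J}\gamma_j^2$ for $k\ge J$, so $\gamma_kt_k\to0$. Hence $\gamma_kN_k\to0$ and $\gamma_k\Delta_k\to0$. Furthermore $\sum_k(\gamma_k-\gamma_{k+1})t_k=\sum_j\gamma_j\gamma_{j+1}<\infty$. So $|\varrho_k|$ is at most $o(\alpha_k)$ plus a summable sequence, and $B_k\to0$. The claim follows from~\eqref{eq:gbound}.\qed

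\subsection{Lemma (drift inequality)}
\label{lem:drift}
Let $U_k=\sum_iw_k(i)$, $\vartheta_k=w_k(x_k)/U_k$ and $\hat g_k=\max(g_k,-1)$. Define
\[ d(i,v)=\sum_\omega r(\omega|i)\min\{1,|v(i)-T^\omega v(i)|\}^2,\qquad\overline d(v)=\sum_i\pi_id(i,v). \]
There is a constant $\kappa>0$ and, almost surely, a sequence $\varepsilon_k\to0$, such that for all $l\ge k$
\begin{equation}\label{eq:drift}
\ln U_l-\ln U_k\le\varepsilon_k+\sum_{j=k}^{l-1}\gamma_j\vartheta_j\left[\hat g_j-\tfrac\kappa2\,\overline d(v_j)+\varepsilon_j\right].
\end{equation}

\emph{Proof.} We write $\preceq$ for an inequality that holds up to the $k$-th term of an almost surely convergent series. Examples of such terms are $O(\gamma_k^2)$, $O(\gamma_k-\gamma_{k+1})$, and $\gamma_k$ times a uniformly bounded martingale difference.

Let $\chi_k=(\sqrt{a_k}-1)^2$. Since $2\gamma_k\le1$,
\[ a_k^{\gamma_k}\le1+2\gamma_k(\sqrt{a_k}-1)=1+\gamma_k(a_k-1-\chi_k). \]
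Summing the last identity in~\eqref{eq:coordinates2} over $j$ shows that $\vartheta_ka_k\le1$, and hence $\vartheta_k\sqrt{a_k}\le1$. By Lemma~\ref{lem:pessimism}, $\hat g_k$ is bounded. Therefore
\begin{equation}\label{eq:logU}
\ln U_{k+1}-\ln U_k\le\vartheta_k\left(a_k^{\gamma_k}\e^{\gamma_k(\hat g_k-\xi_k)}-1\right)\preceq\gamma_k\vartheta_k\,(a_k-1-\chi_k+\hat g_k).
\end{equation}

The mixing time of the learner is not yet known to be bounded. Thanks to~\eqref{eq:coordinates2} we can use the Poisson equation of the \emph{optimal} chain instead. Put $f(i,v)=\sum_j\pi_j\tau_{ij}d(j,v)$. This function is Lipschitz in $v$, and $0\le f\le\tau\overline d\le\tau$. The mean return time to $j$ is $1/\pi_j$, so $Pf-f=d-\overline d$. Let
\[ \kappa=\frac1{2(7+\tau+2\tau^2)},\qquad\varphi_k=\vartheta_k\,(1-\kappa f(x_k,v_k))\in[0,1]. \]
The vector $v_{k+1}$ is determined before $x_{k+1}$ is drawn, and $\|v_{k+1}-v_k\|\to0$ by Lemma~\ref{lem:pessimism}. In particular $w_{k+1}(j)/U_{k+1}=(1+o(1))\,w_k(j)/U_k$ for all $j$. By~\eqref{eq:coordinates2},
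\[ \E_k[\varphi_{k+1}\,|\,\omega_k]=\vartheta_ka_k\left(1-\kappa P^{\omega_k}f+o(1)\right). \]
Here and below, functions are evaluated at $(x_k,v_k)$. Combining this with~\eqref{eq:logU}, we see that $W_k=\ln U_k-\gamma_k\varphi_k$ satisfies
\begin{equation}\label{eq:W}
W_{k+1}-W_k\preceq\gamma_k\vartheta_k\left[\hat g_k-\chi_k+\kappa(a_kP^{\omega_k}f-f)+o(1)\,a_k\right].
\end{equation}
Now decompose
\[ a_kP^{\omega_k}f-f=(a_k-1)P^{\omega_k}f+(P^{\omega_k}f-Pf)+d-\overline d. \]
Since $|a_k-1|\le\chi_k+2\sqrt{\chi_k}$, the first term is at most $(\tau+2\tau^2)\chi_k+\overline d/2$. The second is a bounded martingale difference. The third differs by a bounded martingale difference from $\min\{1,|u_k|\}^2$, which is at most $7\chi_k$. Finally $a_k\le2+2\chi_k$. By the choice of $\kappa$, the terms in $\chi_k$ have a negative total coefficient for large $k$, and~\eqref{eq:W} becomes
\[ W_{k+1}-W_k\preceq\gamma_k\vartheta_k\left[\hat g_k-\tfrac\kappa2\,\overline d(v_k)+o(1)\right]. \]
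Sum this inequality, and use $W_k-\ln U_k\to0$ and the Cauchy criterion.\qed

\subsection{Proposition}
\label{prop:regret}
If $v_k\to0$ almost surely and $1/\gamma_{k+1}-1/\gamma_k\to0$, then $\limsup_M\overline R_M/t_M\le\sigma^2/\beta$ almost surely.

\emph{Proof.} Let $S_M=\sum_{k<M}\|v_k\|^2$, and write $\approx$ for equality up to $o(S_M+t_M)$. By the martingale strong law, a martingale whose increments have conditional variance $O(\|v_k\|^2)$ is $\approx0$.

We first show that for any family of quadratic forms $F_{i,\omega}$ on $\reals^n$,
\begin{equation}\label{eq:average}
\sum_{k<M}F_{x_k,\omega_k}(v_k)\approx\sum_{k<M}\overline F(v_k),\qquad\overline F=\sum_{i,\omega}\pi_i\,r(\omega|i)F_{i,\omega}.
\end{equation}
Subtracting a martingale, we may assume that $F$ does not depend on $\omega$. Write $F_i-\overline F=G_i-\sum_jP_{ij}G_j$ with quadratic forms $G_i$. The terms $G_{x_k}(v_k)$ telescope, with three errors. These are a martingale as above, a term $O(\|v_k\|^3)$ from the difference between $p_k$ and $P^{\omega_k}$, and a term $o(\gamma_k)$ from the change of $v_k$. This proves~\eqref{eq:average}. The same argument with constants in place of quadratic forms shows that the Ces\`aro means of $\xi_k^2$ tend to $\sigma^2$. As $\Delta_k-\xi_k\to0$, summation by parts gives $\sum_{k<M}\gamma_k\Delta_k^2=(\sigma^2+o(1))t_M$.

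Let $A=\diag(\pi)(I-P)$. Its row and column sums vanish, and
\[ \Gamma(v):=2v^TAv=\sum_{i,j}\pi_iP_{ij}(v(j)-v(i))^2. \]
The matrix $A^T+\eta I$ is a nonsingular M-matrix with column sums $\eta$, so $y=\eta(A^T+\eta I)^{-1}\pi$ is a probability vector. With $s=\1^Tv$ and the Euclidean norm $|\cdot|$, define
\[ \Psi(v)=|v|^2-2s\,y^Tv+s^2=|v-sy|^2+(1-|y|^2)s^2\ge0. \]
Then $\Psi(e_i)=2-2y_i\le2$. From $y^T(A+\eta I)=\eta\pi^T$ we compute
\[ \nabla\Psi(v)^T(Av+\eta s\pi)=\Gamma(v)+2\eta(1-y^T\pi)s^2=:\Lambda(v). \]
The form $\Lambda$ is positive definite, because $P$ is irreducible and $y^T\pi\le\max_i\pi_i<1$.

Now sum the identity
\[ \frac{\Psi(v_{k+1})-\Psi(v_k)}{\gamma_k}=\Delta_k\,\partial_{x_k}\Psi(v_k)+\gamma_k\Delta_k^2\,\Psi(e_{x_k}) \]
over $k<M$. By summation by parts, $\Psi\ge0$ and the assumption on the gains, the left side is at least $-o(S_M+t_M)$. Next, $\E_k\Delta_k=(Pv_k-v_k)(x_k)-g_k+O(\|v_k\|^2)$. Subtracting a martingale and applying~\eqref{eq:average}, we find that the first terms on the right sum to $\approx-\sum_{k<M}\Lambda(v_k)$. Hence
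\[ \sum_{k<M}\Lambda(v_k)\le2\sigma^2t_M+o(S_M+t_M). \]
Positive definiteness gives $S_M=O(t_M)$, and then $\sum_{k<M}\Gamma(v_k)\le(2\sigma^2+o(1))t_M$. Finally, to second order the divergence is half the variance of $v_k$ under $P^{\omega_k}_{x_k\cdot}$, so
\[ \KL\big(p_k\,\|\,P^{\omega_k}_{x_k\cdot}\big)\le\tfrac12\sum_jP^{\omega_k}_{x_kj}\,(v_k(j)-v_k(x_k))^2+O(\|v_k\|^3). \]
By~\eqref{eq:average}, $\beta\overline R_M\le\frac12\sum_{k<M}\Gamma(v_k)+o(t_M)\le(\sigma^2+o(1))t_M$.\qed

\section{Discussion}
\label{sec:discussion}

Unequal visit frequencies were the obstacle to a convergence proof for KL-learning, and the usual remedy is to cancel them with visit counts. The results above show that an on-policy learner with multiplicative updates needs no such correction. Its visit frequencies are the ones that make the terms of the Lyapunov function telescope, and the KL cost alone supplies enough exploration.

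The exponent in~\eqref{eq:rate} is polynomial in $n$ and in the hitting times of the optimal chain. The constant in the regret bound is not polynomial in the problem data, and for this algorithm it cannot be. Take two states, $q\equiv\frac12$, $\beta=1$, $c(1|1)=1$, $c(2|1)=B$ and $c(\cdot|2)=0$, and start from $z_0=\1$, $\lambda_0=1$, $x_0=1$. Until the first visit to state $2$ we have $z_k(1)\ge h_{11}$, so the learner leaves state $1$ with probability $O(\e^{-B})$ per step. Meanwhile $P_{11}\le1/\e$, so the expected total regret is at least of order $\e^B$. We do not know whether a vanishing exploration bonus can make the regret polynomial in the problem data while keeping it bounded in time.

Two further questions remain open. One is the behaviour for constant gains between $(\sqrt5-1)/2$ and $\frac23$. The other is whether the almost sure bound of Theorem~\ref{thm:decreasing}~(b) also holds in expectation.

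\end{document}
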